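\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\Mah}{\textsc{Mah}}
\newcommand{\Mem}{\textsc{Mem}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Nearly Tight Bounds for Mahalanobis Distance Estimation\\ under a Changing Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

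\begin{abstract}
For one fixed Mahalanobis metric, a data set can be compressed to logarithmic dimension. In online metric learning, however, the metric changes after the points have been stored. We determine how much compression is then possible. For metrics on $\R^d$ with condition number at most $\kappa$ and for relative error $\eps$, the optimal space per point is
\[
\widetilde\Theta\big(\min\{d,\ \kappa\sqrt d/\eps\}\big).
\]
A linear sketch gives the upper bound. The main result is the lower bound, which holds even if the holder of the point and the holder of the metric interact freely.

The lower bound comes from a basic question in communication complexity. We show that deciding whether Alice's unit vector lies in Bob's subspace or is $\eta$-far from it takes $\widetilde\Theta(\min\{d,\sqrt d/\eta^2\})$ bits. The case $\eta=1$ is the vector-in-subspace problem, recently settled by Wang. At $\eta=d^{-1/4}$, the interactive lower bound rises from $\Omega(\sqrt d)$ to $\Omega(d/\log^2 d)$. The new tool is a smoothing lemma: against short protocols, noise that preserves membership exactly acts like ordinary Gaussian noise.
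\end{abstract}

\section{Introduction}

A Mahalanobis metric measures the distance between $x,q\in\R^d$ by $\|x-q\|_A=\sqrt{(x-q)^\top A(x-q)}$, where $A$ is positive semidefinite. The matrix is usually learned from data, and online learners revise it as examples arrive \cite{ssn04,dkj07,jkdg08}.

Qin, Reddy and Song \cite{qrs23} asked for dimension reduction in this setting. If $A=U^\top U$ is known in advance, a Johnson--Lindenstrauss sketch of the vectors $Ux_i$ suffices. To support updates of $U$, their data structure also keeps every original point and rereads all of them at each update. So it does not compress the data. This leaves open whether compression is possible at all when the metric is not yet known, and how much.

We study this question through the following problem, which charges nothing for storing or updating the metric. Throughout, $\kappa\ge2$ and $0<\eps\le 0.1$. After scaling, a metric of condition number at most $\kappa$ satisfies $I\preceq A\preceq\kappa I$.

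\begin{definition}[Distance estimation under a changing metric]\label{def:ds}
Design a randomized data structure with two operations.
\begin{itemize}
\item \textsc{Initialize}$(x_1,\dots,x_n\in\R^d)$ builds a memory. The points are then discarded.
\item \textsc{Query}$(A,q,i)$, for $I\preceq A\preceq\kappa I$, $q\in\R^d$ and $i\in[n]$, returns a number in $(1\pm\eps)\|x_i-q\|_A$ with probability at least $2/3$.
\end{itemize}
\end{definition}

A query algorithm may decide which memory cells to read after seeing the metric and earlier cells. To cover such algorithms we use two communication problems.

\begin{definition}[Two-party problems]\label{def:cc}
In both problems Alice holds a unit vector $u\in\R^d$.
\begin{itemize}
\item In $\Mah(d,\kappa,\eps)$, Bob holds $A$ with $I\preceq A\preceq\kappa I$ and must output a number in $(1\pm\eps)\|u\|_A$.
\item In $\Mem(d,\eta)$, where $0<\eta\le1$, Bob holds a subspace $H\subseteq\R^d$ and must decide whether $u\in H$ or $\dist(u,H)\ge\eta$. One of the two is promised to hold.
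\end{itemize}
We write $\CC(\cdot)$ for communication complexity with public coins, error $1/3$ and any number of rounds.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
For all sufficiently large $d$ and all $0<\eta\le1$,
\[
\CC(\Mem(d,\eta))=\Omega\Big(\min\Big\{\frac{d}{\log d},\ \frac{\sqrt d}{\eta^2\log^2d}\Big\}\Big).
\]
\end{theorem}

The bound is tight up to logarithmic factors (Section~\ref{sec:sketch}). It determines the cost of a changing metric in all three parameters at once.

\begin{theorem}[Mahalanobis distance estimation]\label{thm:mah}
Let $\Lambda=\min\{d,\kappa\sqrt d/\eps\}$, with $d$ sufficiently large.
\begin{enumerate}
\item The problem in Definition~\ref{def:ds} can be solved by storing $O(\Lambda)$ linear measurements of each point.
\item $\CC(\Mah(d,\kappa,\eps))=\Omega(\Lambda/\log^2d)$.
\item Every data structure for Definition~\ref{def:ds} uses $\Omega(n\Lambda/\log^2d)$ bits.
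\item If the memory has $B$ cells of $w$ bits, some query reads $\Omega\big(\Lambda/((w+\log B)\log^2d)\big)$ cells.
\end{enumerate}
\end{theorem}

Well-conditioned metrics thus allow a quadratic saving over the raw data, and no more. The saving shrinks linearly in $\kappa/\eps$. Once $\kappa\ge\eps\sqrt d$, keeping the original points is optimal up to logarithmic factors.

\paragraph{Roadmap.}
Section~\ref{sec:related} compares these results with earlier work, and Section~\ref{sec:prelim} lists the tools we cite. Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:sketch} gives the sketch. Section~\ref{sec:lower} proves Theorem~\ref{thm:main}, and Section~\ref{sec:ds} deduces Theorem~\ref{thm:mah}. Section~\ref{sec:concl} says what remains open.

\section{Related Work}\label{sec:related}

\paragraph{Sketching.}
Random projections estimate a fixed Euclidean norm from $O(\eps^{-2})$ measurements \cite{jl84,ams99}. Gosset and Smolin \cite{gs19} showed that $\widetilde O(\sqrt d/\eps)$ measurements of a unit vector $u$ estimate $u^\top Mu$ to additive error $\eps$, for a matrix with $\|M\|\le1$ given later. Our upper bound is their estimator analyzed for relative error, and we claim no new idea there. Andoni et al.\ \cite{ack16} study the opposite direction, where the quadratic form is sketched and the vector comes later.

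\subsection{Adaptive Distance Estimation and Online Metric Learning}
Distance estimation under adaptive queries was introduced by Cherapanamjeri and Nelson \cite{cn20} and developed in \cite{cn22,csw23}. These works fix the norm. The online learners of \cite{ssn04,dkj07,jkdg08} change it by low-rank updates, which motivated the model of \cite{qrs23}. Our lower bounds use a single non-adaptive query, so they apply to adaptive queries as well.

\subsection{Communication Complexity}
The vector-in-subspace problem is $\Mem(d,1)$ with $\dim H=d/2$. Raz \cite{raz99} gave an $O(\sqrt d)$ protocol, and a matching one-way lower bound follows from \cite{gkk07}. For interactive protocols, Klartag and Regev \cite{kr11} proved $\Omega(d^{1/3})$, Grupel \cite{gru17} proved $\Omega(\sqrt d)$ for a restricted class, and Wang \cite{wan26} proved $\Omega(\sqrt d)$ in general.

For small $\eta$, set disjointness \cite{ks92} gives $\Omega(\min\{d,\eta^{-2}\})$. Noisy hidden matching \cite{kmt22} gives a bound of order $\sqrt d/\eta$ for one-way protocols only. Gap-Hamming \cite{cr12} gives $\Omega(\min\{d,\eps^{-2}\})$ for $\Mah$. These are the strongest earlier bounds we know. At $\eta=d^{-1/4}$ they give $d^{1/2}$ for interactive protocols and $d^{3/4}$ for one-way protocols, whereas Theorem~\ref{thm:main} gives $d/\log^2d$ for both.

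\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For a random variable, $\|\cdot\|_L$ is its $L$-th moment norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides factors polylogarithmic in $d$, $\kappa$, $1/\eps$ and $1/\eta$.

As in \cite{kr11}, protocols and data structures on real inputs are Borel measurable. A deterministic $b$-bit protocol has at most $2^b$ transcripts $\pi$. The indicator of $\pi$ is a product $f_\pi g_\pi$, where $f_\pi$ depends on Alice's input and $g_\pi$ on Bob's, and $\sum_\pi f_\pi g_\pi=1$ everywhere.

\subsection{Background}

\begin{lemma}[Hoeffding \cite{hoe63}]\label{lem:hoeffding}
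The average of $k$ independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-2kt^2}$. The same holds for the lower tail.
\end{lemma}

\begin{lemma}[Gaussian matrices \cite{ds01}]\label{lem:ds}
For a standard Gaussian $a\times a'$ matrix with $a\ge a'$, each of the events $\sigma_{\max}>\sqrt a+\sqrt{a'}+t$ and $\sigma_{\min}<\sqrt a-\sqrt{a'}-t$ has probability at most $e^{-t^2/2}$.
\end{lemma}

\begin{lemma}[Hypercontractivity \cite{nel73}]\label{lem:hyper}
Let $0<\sigma\le1$ and $U_\sigma\phi(\xi)=\E_\zeta\,\phi(\sigma\xi+\sqrt{1-\sigma^2}\,\zeta)$, with $\zeta$ standard Gaussian. Under Gaussian measure, $\|U_\sigma\phi\|_{1+\sigma^{-2}}\le\|\phi\|_2$.
\end{lemma}

\begin{lemma}[Equators {\cite[Theorem 5.2]{kr11}}]\label{lem:kr}
Let $f,g$ be bounded probability densities with respect to the uniform measure on $S^{N-1}$, and let $\ell=\ln(2\|f\|_\infty)\ln(2\|g\|_\infty)$. If $\ell\le cN$, then a uniformly random orthonormal pair $(x,x')$ satisfies $|\E f(x)g(x')-1|\le C\ell/N$.
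\end{lemma}

\begin{lemma}[Gaussian chaos \cite{lat06}, {\cite[Theorem 1.3]{aw15}}]\label{lem:chaos}
Let $P$ be a polynomial of degree four in a standard Gaussian vector, with $\E\nabla^iP=0$ for $i=0,1,2,3$. For $L\ge2$,
\[
\|P\|_L\le C\big(L^{3/2}\|\nabla^4P\|_F+L^2\|\nabla^4P\|_{\rm inj}\big),
\]
where $\|\cdot\|_{\rm inj}$ is the largest value of the $4$-linear form on four unit vectors.
\end{lemma}

The cited theorem has one term for each partition of the four indices. We have bounded every partition norm except the finest by the Frobenius norm.

\begin{lemma}[Channel simulation \cite{hjmr10,le18}]\label{lem:sim}
Let $(X,Z)$ be random variables with $Z$ finitely valued. Using public coins, Alice, who holds $X$, can send a message of expected length $O(I(X;Z)+1)$ from which Bob obtains a sample of the law of $Z$ given $X$.
\end{lemma}

\begin{lemma}[Wang \cite{wan26}]\label{lem:wang}
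Deciding whether Alice's unit vector in $\R^d$ lies in Bob's $d/2$-dimensional subspace $H$ or in $H^\perp$ takes $\Omega(\sqrt d)$ bits of randomized communication.
\end{lemma}

Lemma~\ref{lem:wang} is used only to cover the range $\eta^2\ge c/\log d$.

\section{Technique Overview}\label{sec:overview}

In the hard instance, Alice holds a pair $(x,y)$ and Bob holds a matrix. They must tell $y=Wx$ from the case where $y$ has correlation $\theta=1-\delta$ with $Wx$. Here $\delta$ is roughly $\eta^2$. We show that the law of a $b$-bit transcript moves at speed $\widetilde O(b/\sqrt d)$ as $\theta$ varies, which forces $b=\widetilde\Omega(\sqrt d/\delta)$.

\paragraph{If Bob's matrix is noisy.}
Suppose Bob sees $W$ only through Gaussian noise of variance $s$. We bound the squared derivative of each rectangle's probability by two terms. One is linear in the rectangle and cancels when summed over all transcripts. The other sums to $O(b^2/(s^2d))$. Second-order comparisons of rectangles go back to \cite{cr12}, and \cite{wan26} also uses an even moment that cancels over the partition. We move to correlation zero by conditioning on a shared Gaussian, as in \cite{hlps19}.

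\paragraph{The obstacle.}
Actual noise of variance $s$ moves Alice's vector a squared distance of about $s$ from Bob's subspace. The instance can afford at most $s\approx\eta^2$, and then the factor $1/s^2$ cancels the whole gain.

\paragraph{Converting harmless noise to Gaussian noise.}
We instead add many rank-one matrices $e_tv_t^\top$ with $v_t\perp x$. They leave $Wx$ unchanged, so they can be large. In the analysis, each $v_t$ is drawn from a list of $O(\log d)$ candidates, and we condition on the lists.

For almost every $x$, the average of a bounded function $g$ over one list is within a small constant of its true Gaussian average. Constant errors cannot be accumulated over many steps. They do leave room to write the list average, almost exactly, as
\[
\tfrac1{16}\cdot(\text{a true Gaussian average of }g')+\tfrac{15}{16}\cdot g'',\qquad 0\le g',g''\le1 .
\]
This resembles a Bernoulli factory \cite{ko94}. The functions $g',g''$ depend nonlinearly on $g$, but they do not depend on Alice's input, so rectangles remain rectangles. The error is small \emph{relative} to the mass of $g$, so it can be summed over $2^b$ transcripts. After iterating, about one step in sixteen carries true Gaussian noise. Together these steps give $s=\Omega(1/\log d)$, whatever the value of $\eta$.

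\section{A Sketch that Does Not Depend on the Metric}\label{sec:sketch}

If $\kappa\sqrt d/\eps\ge d$, we store the points themselves. Otherwise we use Algorithm~\ref{alg:sketch}.

\begin{algorithm}[ht]
\caption{Sketch for a metric given later, with the estimator of \cite{gs19}}\label{alg:sketch}
\begin{algorithmic}[1]
\Procedure{Initialize}{$x_1,\dots,x_n$}
\State $\ell\g\lceil32\kappa\sqrt d/\eps\rceil$
\State Draw independent $\Pi_1,\Pi_2\in\{\pm1\}^{\ell\times d}$, each with $4$-wise independent uniform entries
\State Store the two seeds, and store $\Pi_1x_i$ and $\Pi_2x_i$ for each $i\in[n]$
\EndProcedure
\Procedure{Query}{$A,q,i$}
\State $X_j\gets\frac1\ell\Pi_j^\top(\Pi_jx_i-\Pi_jq)$ for $j=1,2$
\State \Return $\sqrt{(X_1^\top AX_2)_+}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees for the sketch]\label{thm:upper}
If $\kappa/\eps\le\sqrt d$, Algorithm~\ref{alg:sketch} solves the problem in Definition~\ref{def:ds}, and $\Mah(d,\kappa,\eps)$ has a one-way protocol with $O(\kappa\sqrt d/\eps)$ bits. For all parameters it has a one-way protocol with $O(d\log(\kappa/\eps))$ bits.
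\end{theorem}

\begin{proof}
Let $z=x_i-q$. The vectors $X_1,X_2$ are independent, with mean $z$ and covariance
\[
\tfrac1\ell\big(|z|^2I+zz^\top-2\,\mathrm{diag}(z_j^2)\big)\preceq\tfrac2\ell|z|^2I .
\]
So $X_1^\top AX_2$ has mean $\|z\|_A^2$, and
\[
\Var[X_1^\top AX_2]\le\frac4\ell|z|^2|Az|^2+\frac4{\ell^2}|z|^4\|A\|_F^2
\le\Big(\frac{4\kappa}\ell+\frac{4\kappa^2d}{\ell^2}\Big)\|z\|_A^4\le\frac{\eps^2}{7}\|z\|_A^4 .
\]
The last step uses $1/\eps\le\sqrt d$. Chebyshev's inequality gives correctness.

For the protocol, Alice sends the signs of $\langle g_j,u\rangle$ for $2\ell$ public standard Gaussian vectors $g_j$. The vector $\sqrt{\pi/2}\,\mathrm{sign}(\langle g_j,u\rangle)g_j$ has mean $u$ and covariance at most $2I$. Bob averages two groups of $\ell$ such vectors, and the same calculation applies. For the last claim, Alice sends the nearest point of an $(\eps/\sqrt\kappa)$-net of the sphere.
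\end{proof}

Taking $A=I+\eta^{-2}\Pi_{H^\perp}$ and $\eps=0.1$, where $\Pi_{H^\perp}$ is the orthogonal projection, solves $\Mem(d,\eta)$ with $\widetilde O(\min\{d,\sqrt d/\eta^2\})$ bits.

\section{Lower Bound for Interactive Protocols}\label{sec:lower}

Let $N$ be sufficiently large, and set
\[
k=\lceil2^{16}\ln N\rceil,\quad T=\Big\lfloor\frac N{2k}\Big\rfloor,\quad m=\Big\lfloor\frac T{300}\Big\rfloor,\quad\tau=\frac1{16},\quad s=\frac1{300k},\quad p=e^{-k/2048}\le N^{-32}.
\]
A \emph{$\tau$-random} subset contains each element independently with probability $\tau$. Fix $e_1,\dots,e_T\in\R^m$ such that the matrix $E=[e_1\cdots e_T]$ and a $\tau$-random $S\subseteq[T]$ satisfy
\begin{equation}\label{eq:frame}
\|E\|\le3,\qquad\Pr_S\Big[\sum_{t\in S}e_te_t^\top\succeq\frac1{300}I_m\Big]\ge1-4e^{-T/576}.
\end{equation}
To see that such vectors exist, draw them from $\cN(0,I_m/T)$. By the Chernoff bound, $|S|\ge T/32\ge9m$ except with probability $e^{-T/128}$. For such $S$, Lemma~\ref{lem:ds} with deviation $\sqrt{|S|}/3$ gives $\sum_{t\in S}e_te_t^\top\succeq\frac{|S|}{9T}I_m$ except with probability $e^{-T/576}$. By Markov's inequality, at least half of all $E$ have the second property. By Lemma~\ref{lem:ds}, all but a $o(1)$ fraction have the first.

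\begin{definition}[Hard distributions]\label{def:hard}
Draw independently a uniform $x\in S^{N-1}$, a standard Gaussian $W\in\R^{m\times N}$ and a standard Gaussian $z\in\R^m$. Given these, draw $v_1,\dots,v_T$ independently from $\cN(0,I_N-xx^\top)$. For $\theta\in[0,1]$, the distribution $\mu_\theta$ gives $(x,y)$ to Alice and $W^*$ to Bob, where
\[
y=\theta Wx+\sqrt{1-\theta^2}\,z,\qquad W^*=W+\sum_{t=1}^Te_tv_t^\top .
\]
Note that $W^*x=Wx$.
\end{definition}

\begin{theorem}[Transcripts change slowly]\label{thm:tv}
Fix a deterministic $b$-bit protocol with $1\le b\le T/1000$, and let $\cT_\theta$ be the law of its transcript under $\mu_\theta$. For $0<\delta\le1$,
\[
\sum_\pi|\cT_1(\pi)-\cT_{1-\delta}(\pi)|\le\frac{C\delta\,b\log N}{\sqrt N}+\frac CN .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:smooth} below gives numbers $\lambda_\pi(\theta)$, defined in \eqref{eq:lambda}, with $\sum_\pi|\lambda_\pi(\theta)-\cT_\theta(\pi)|\le N^{-20}$ for every $\theta\in[0,1]$. Integrate the derivative bounds of Lemma~\ref{lem:speed} over $[1-\delta,1]$, and use $1/s=O(\log N)$.
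\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lfloor d/2\rfloor$ and $\delta=290\eta^2N/m=\Theta(\eta^2\log d)$. If $\delta>1$, the claimed bound is $O(\sqrt d)$ and follows from Lemma~\ref{lem:wang}. So assume $\delta\le1$.

Inside $\R^{N+m}\subseteq\R^d$, Alice lets $u$ be the unit vector in the direction of $(x,y/\sqrt N)$. Bob lets $H$ be the kernel of $\Gamma=[-W^*/\sqrt N\ \ I_m]$. Under $\mu_1$ we have $u\in H$.

Under $\mu_{1-\delta}$, the vector $y-W^*x$ has law $\cN(0,2\delta I_m)$. By \eqref{eq:frame} and Lemma~\ref{lem:ds}, with probability $1-o(1)$,
\[
|y-W^*x|^2\ge\delta m,\qquad|y|^2\le N,\qquad\|W^*\|\le3\sqrt N+3\cdot3\sqrt N .
\]
In that case
\[
\dist(u,H)^2\ge\frac{|\Gamma u|^2}{\|\Gamma\|^2}\ge\frac{\delta m}{2N\cdot145}=\eta^2 .
\]
Take a protocol for $\Mem(d,\eta)$ and let Bob announce his answer, for a total of $b$ bits. For some fixing of the coins, $\sum_\pi|\cT_1(\pi)-\cT_{1-\delta}(\pi)|\ge2/3-o(1)$. By Theorem~\ref{thm:tv}, either $b>T/1000$ or $b\ge c\sqrt N/(\delta\log N)$.
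\end{proof}

The rest of this section proves Lemmas~\ref{lem:smooth} and~\ref{lem:speed}.

\subsection{Converting One Step of Noise}

For $\phi:\R^N\to[0,1]$, let $\bar\phi$ be its mean under $\cN(0,I_N)$ and let $\bar\phi_x$ be its mean under $\cN(0,I_N-xx^\top)$. Call a unit vector $x$ \emph{bad for $\phi$} if $|\bar\phi_x-\bar\phi|>1/32$.

\begin{lemma}[Few bad directions]\label{lem:bad}
Let $F\subseteq\R^N$ be a subspace of dimension $N'\ge N/2$. For every $\phi:\R^N\to[0,1]$, a uniform unit vector of $F$ is bad for $\phi$ with probability at most $2e^{-cN}$.
\end{lemma}

\begin{proof}
For $x\in F$, write a sample of $\cN(0,I_N-xx^\top)$ as $rx'+v'$. The three parts are independent: $v'$ is standard Gaussian on $F^\perp$, $x'$ is a uniform unit vector of $F\cap x^\perp$, and $r\sim\chi_{N'-1}$. Replacing the law of $r$ by $\chi_{N'}$ costs $o(1)$ in total variation.

Let $\phi_0(x')=\E\,\phi(rx'+v')$ with $r\sim\chi_{N'}$. Its mean over the unit sphere of $F$ is $\bar\phi$. If $x$ is bad, the mean of $\phi_0$ over the equator of $x$ differs from $\bar\phi$ by at least $1/64$.

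Let $X$ be the set of $x$ with such a deviation in one fixed direction, and suppose its measure is at least $e^{-cN}$. Apply Lemma~\ref{lem:kr} in $F$ to the uniform density on $X$ and the density $(1+\phi_0)/(1+\bar\phi)\le2$. This gives $1/128\le C(1+cN)/N$, which is false for small $c$ and large $N$.
\end{proof}

For $g:\R^{m\times N}\to[0,1]$, $t\in[T]$, and a list $V_t=(v_{t,1},\dots,v_{t,k})$ of vectors in $\R^N$, define
\[
\sG_{t,\rho}\,g(Z)=\E_{v\sim\cN(0,\rho I_N)}\,g(Z+e_tv^\top),\qquad
\sR_t\,g(Z)=\frac1k\sum_{j=1}^kg(Z+e_tv_{t,j}^\top).
\]
We abbreviate $\sG_t=\sG_{t,1/k}$ and $\sG_S=\prod_{t\in S}\sG_t$. All of these operators are convolutions, so they commute.

\begin{lemma}[One step]\label{lem:step}
Given $g:\R^{m\times N}\to[0,1]$ and the list $V_t$, define
\[
g'=\mathbf 1\{\sG_{t,1-1/k}\,g\ge\tfrac12\},\qquad
g''=\min\Big\{1,\frac{(\sR_tg-\tau\sG_tg')_+}{1-\tau}\Big\},\qquad
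\Delta=\big|\sR_tg-\tau\sG_tg'-(1-\tau)g''\big| .
\]
Fix a matrix $Z$ and a unit vector $x$, and put $\phi(v)=g(Z+e_tv^\top)$. If the entries of $V_t$ are independent samples of $\cN(0,I_N-xx^\top)$, then
\[
\E\,\Delta(Z)\le2p(\bar\phi+\bar\phi_x)+\mathbf 1\{x\text{ is bad for }\phi\}.
\]
\end{lemma}

\begin{proof}
Put $Y=\sR_tg(Z)=\frac1k\sum_j\phi(v_{t,j})$ and $h=\sG_tg'(Z)$. The number $h\in[0,1]$ is not random. Since $\Delta(Z)$ is the distance from $Y-\tau h$ to $[0,1-\tau]$,
\[
\Delta(Z)=\underbrace{(\tau h-Y)_+}_{\Delta_1}+\underbrace{\big(\tau(1-h)-(1-Y)\big)_+}_{\Delta_2}\le\tau .
\]
So we may assume that $x$ is not bad.

With $\sigma=k^{-1/2}$ we have $h=\Pr_\xi[U_\sigma\phi(\xi)\ge1/2]$ for standard Gaussian $\xi$. Apply Markov's inequality and Lemma~\ref{lem:hyper} to $\phi$ and to $1-\phi$. This gives
\begin{equation}\label{eq:h}
h\le(4\bar\phi)^{(k+1)/2},\qquad1-h\le\big(4(1-\bar\phi)\big)^{(k+1)/2}.
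\end{equation}

\textbf{Bound on $\Delta_1$.}
If $\bar\phi<1/8$, then \eqref{eq:h} gives $\Delta_1\le\tau h\le p\bar\phi$. If $\bar\phi\ge1/8$, then $\Delta_1>0$ requires $Y<1/16\le\bar\phi_x-1/32$. By Lemma~\ref{lem:hoeffding} this has probability at most $p$. Hence $\E\Delta_1\le\tau p\le p\bar\phi$.

\textbf{Bound on $\Delta_2$.}
If $\bar\phi>7/8$, then \eqref{eq:h} gives $\Delta_2\le\tau(1-h)\le p\bar\phi$. If $\bar\phi\le7/8$, then $\bar\phi_x\le29/32$, and we use $\Delta_2\le Y\cdot\mathbf 1\{Y>15/16\}$. Resampling $v_{t,1}$ changes $Y$ by at most $1/k\le1/64$. By symmetry and Lemma~\ref{lem:hoeffding},
\[
\E\Delta_2\le\E\big[\phi(v_{t,1})\mathbf 1\{Y>\tfrac{15}{16}\}\big]\le\bar\phi_x\Pr\big[Y>\bar\phi_x+\tfrac1{64}\big]\le p\bar\phi_x .\qedhere
\]
\end{proof}

\subsection{Smoothing Bob's Side of a Protocol}

Fix a protocol as in Theorem~\ref{thm:tv}, with rectangles $f_\pi(x,y)g_\pi(W^*)$. Draw $(x,y,W)$ as in Definition~\ref{def:hard}. Given these, draw lists $V=(V_1,\dots,V_T)$ whose entries are independent samples of $\cN(0,I_N-xx^\top)$. Choosing each $v_t$ uniformly from $V_t$ reproduces $\mu_\theta$, so
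\begin{equation}\label{eq:true}
\cT_\theta(\pi)=\E\big[f_\pi(x,y)\,(\sR_T\cdots\sR_1g_\pi)(W)\big].
\end{equation}
The lists contain at most $N/2$ vectors in total. The law of $(x,V)$ is rotation invariant, and $(x,V)$ is independent of $W$. This has the following consequence.
\begin{itemize}
\item[$(\ast)$] Given $W$ and any subcollection of the lists, but not $y$, the vector $x$ is uniform on the unit sphere of the orthogonal complement of those lists. This subspace has dimension at least $N/2$.
\end{itemize}
Let $\sK g(Z)=\E\,g(Z+\sqrt s\,G)$, where $G$ is a standard Gaussian $m\times N$ matrix.

\begin{lemma}[Smoothing]\label{lem:smooth}
There are functions $\tilde g_\pi:\R^{m\times N}\to[0,1]$, determined by $g_\pi$ and $V$ alone, such that for every $\theta\in[0,1]$,
\[
\E\sum_\pi f_\pi(x,y)\,\big|\sK\tilde g_\pi-\sR_T\cdots\sR_1g_\pi\big|(W)\le N^{-20}.
\]
\end{lemma}

\begin{proof}
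\textbf{Construction.}
We define $[0,1]$-valued functions $g^t_{\pi,S}$ for $S\subseteq[t]$, determined by $g_\pi$ and $V_1,\dots,V_t$. Start from $g^0_{\pi,\emptyset}=g_\pi$. For $S\subseteq[t-1]$, apply Lemma~\ref{lem:step} to $g^{t-1}_{\pi,S}$ and $V_t$, and set
\[
g^t_{\pi,S\cup\{t\}}=g',\qquad g^t_{\pi,S}=g'',\qquad\Delta^t_{\pi,S}=\Delta .
\]
Averaging over $\tau$-random subsets, let
\[
\Phi^t_\pi=\E_{S\subseteq[t]}\,\sG_S\,g^t_{\pi,S},\qquad D^t_\pi=\E_{S\subseteq[t-1]}\,\sG_S\,\Delta^t_{\pi,S}.
\]
Split the first average according to whether $t\in S$. Since the operators commute, $|\Phi^t_\pi-\sR_t\Phi^{t-1}_\pi|\le D^t_\pi$ pointwise. Therefore
\begin{equation}\label{eq:telescope}
|\Phi^T_\pi-\sR_T\cdots\sR_1g_\pi|\le\sum_{t=1}^T\sR_T\cdots\sR_{t+1}D^t_\pi .
\end{equation}

\textbf{Accumulated error.}
Call a random matrix \emph{$t$-admissible} if it has the form $Z=W+\sum_{t'>t}e_{t'}\zeta_{t'}^\top$, where each $\zeta_{t'}$ is, by a fixed choice, either $v_{t',1}$ or a fresh sample of $\cN(0,I_N)$. Taking maxima over these finitely many choices, define
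\[
M_t=\max_Z\ \E\sum_\pi f_\pi(x,y)\Phi^t_\pi(Z),\qquad
\mathrm{err}_t=\max_Z\ \E\sum_\pi f_\pi(x,y)D^t_\pi(Z).
\]
We have $M_0=1$, because the rectangles partition all inputs. The function $\Phi_\pi^{t-1}$ does not depend on $V_t$. Hence, in expectation, applying $\sR_t$ to it is the same as adding $e_tv_{t,1}^\top$ to $Z$, which gives a $(t-1)$-admissible matrix. So
\begin{equation}\label{eq:rec1}
M_t\le M_{t-1}+\mathrm{err}_t .
\end{equation}

To bound $\mathrm{err}_t$, fix a $t$-admissible $Z$. Write $D^t_\pi(Z)=\E_{S,\Xi}\,\Delta^t_{\pi,S}(Z+\Xi)$, where $\Xi$ is the independent Gaussian noise of $\sG_S$. Condition on everything except $V_t$, and apply Lemma~\ref{lem:step} with
\[
\phi(v)=g^{t-1}_{\pi,S}(Z+\Xi+e_tv^\top).
\]
Now multiply by $f_\pi(x,y)$, sum over $\pi$, and take expectations.
\begin{itemize}
\item The terms $\bar\phi$ and $\bar\phi_x$ each give $\E\sum_\pi f_\pi(x,y)\Phi^{t-1}_\pi(Z')$ for a $(t-1)$-admissible $Z'$. For $\bar\phi$ the vector $\zeta_t$ is fresh, and for $\bar\phi_x$ it is $v_{t,1}$. Each sum is at most $M_{t-1}$.
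\item For the indicator we use $f_\pi\le1$, which removes $y$. Condition on $W$, $S$, $\Xi$, the fresh vectors and all lists except $V_t$. Then $\phi$ is fixed. By $(\ast)$ and Lemma~\ref{lem:bad}, $x$ is bad for $\phi$ with probability at most $2e^{-cN}$.
\end{itemize}
This proves
\begin{equation}\label{eq:rec2}
\mathrm{err}_t\le4pM_{t-1}+2^{b+1}e^{-cN}.
\end{equation}
Recall that $p\le N^{-32}$ and $b=o(N)$. By induction, \eqref{eq:rec1} and \eqref{eq:rec2} give $M_t\le2$ and $\mathrm{err}_t\le N^{-31}$ for all $t\le T$. Since $D^t_\pi$ does not depend on later lists, the $t$-th term of \eqref{eq:telescope} contributes at most $\mathrm{err}_t$. Thus
\[
\E\sum_\pi f_\pi(x,y)\,|\Phi^T_\pi-\sR_T\cdots\sR_1g_\pi|(W)\le N^{-30}.
\]

\textbf{Extracting isotropic noise.}
The noise added by $\sG_S$ has independent Gaussian columns with covariance $\frac1k\sum_{t\in S}e_te_t^\top$. Call $S$ good if the event in \eqref{eq:frame} holds. Then this covariance is at least $sI_m$, so $\sG_S=\sK\,\sG'_S$ for another Gaussian convolution $\sG'_S$. Define
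\[
\tilde g_\pi=\E_{S\subseteq[T]}\big[\mathbf 1\{S\text{ is good}\}\,\sG'_S\,g^T_{\pi,S}\big].
\]
Then $0\le\tilde g_\pi\le1$ and $|\sK\tilde g_\pi-\Phi^T_\pi|\le4e^{-T/576}$. Summed over at most $2^{T/1000}$ transcripts, this error is $e^{-\Omega(T)}\le N^{-30}$.
\end{proof}

\subsection{One Rectangle under Independent Inputs}

Let $\psi(w)=w\,(2+\ln(1/w))^2$, with $\psi(0)=0$. This function is increasing and concave on $[0,1]$. We identify $m\times N$ matrices with vectors in $\R^m\otimes\R^N$, and write $\vec G$ for the vector of $G$.

\begin{lemma}[Rectangle inequality]\label{lem:rect}
Let $F\subseteq\R^N$ have dimension $N'\ge N/2$ and orthogonal projection $\Pi_F$. Let $x$ be a uniform unit vector of $F$, and let $z\in\R^m$ and $G\in\R^{m\times N}$ be standard Gaussian, all independent. For $[0,1]$-valued functions $f(x,z)$ and $g(G)$, put
\[
w_0=\E[fg],\qquad w_1=\E[fg\cdot z^\top Gx],
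\]
\[
w_2=\E\Big[fg\cdot\big\langle(zz^\top-I)\otimes(xx^\top-\Pi_F/N'),\ \vec G\vec G^\top-I\big\rangle\Big].
\]
Then, with the convention $0/0=0$,
\[
\frac{w_1^2}{w_0}\le w_2+\frac CN\psi(w_0)\qquad\text{and}\qquad|w_1|\le C\psi(w_0).
\]
\end{lemma}

\begin{proof}
Assume $w_0>0$ and let $L=2+\ln(1/w_0)$. Let $\E_f$ and $\E_g$ denote expectation after reweighting by $f$ and by $g$. Both densities are at most $e^L$. In particular, every function $P(x,z)$ satisfies
\begin{equation}\label{eq:holder}
|\E_fP|\le(\E_f|P|^L)^{1/L}\le e\|P\|_L .
\end{equation}

\textbf{Alice's side.}
Let $a=\E_f[z\otimes x]$ and $D=\E_f[(zz^\top-I)\otimes(xx^\top-\Pi_F/N')]$. Applying \eqref{eq:holder} to squares of linear forms gives $\|\E_fxx^\top\|\le CL/N$ and $\|\E_fzz^\top\|\le CL$. Expanding $D$, we get
\begin{equation}\label{eq:D}
D\succeq\E_f[(z\otimes x)(z\otimes x)^\top]-I\otimes\E_fxx^\top-\E_fzz^\top\otimes\frac{\Pi_F}{N'}\succeq aa^\top-\frac{CL}NI .
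\end{equation}

\textbf{Bob's side.}
Let $\nu$ and $\Sigma$ be the mean and covariance of $\vec G$ under $\E_g$, and let $\sigma_i$ be the eigenvalues of $\Sigma$. The reweighted law has relative entropy at most $L$ from the standard Gaussian. Since Gaussians maximize entropy for a given covariance,
\[
|\nu|^2+\sum_i(\sigma_i-1-\ln\sigma_i)\le2L .
\]
We have $\sigma-1-\ln\sigma\ge(\sigma-1)/4$ for $\sigma>2$, and $\sigma-1-\ln\sigma\ge(\sigma-1)^2/4$ for $0<\sigma\le2$. Splitting the spectrum at $2$ gives $\Sigma-I=Q_++Q$ with
\begin{equation}\label{eq:Q}
Q_+\succeq0,\qquad\tr Q_+\le8L,\qquad\|Q\|\le1,\qquad\|Q\|_F^2\le8L .
\end{equation}

\textbf{Combining the two sides.}
By independence, $w_1/w_0=\langle a,\nu\rangle=\E_f\langle z\otimes x,\nu\rangle$. By \eqref{eq:holder}, this is at most $C\sqrt L\,|\nu|\le CL$ in absolute value, which gives the second claim. By \eqref{eq:D} and \eqref{eq:Q},
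\[
\frac{w_2}{w_0}=\langle D,\ \nu\nu^\top+Q_++Q\rangle\ge\langle a,\nu\rangle^2-\frac{CL^2}N-|\langle D,Q\rangle| .
\]
It remains to show that $|\langle D,Q\rangle|\le CL^2/N$.

We may compress $Q$ to $\R^m\otimes F$. Let $Q^\circ=Q-\frac1{N'}(\tr_FQ)\otimes I_F$, where $\tr_F$ is the partial trace. Then $\tr_FQ^\circ=0$, $\|Q^\circ\|\le2$ and $\|Q^\circ\|_F\le\|Q\|_F$. Moreover $\langle D,Q\rangle=\E_fP$ for
\[
P(x,z)=\langle Q^\circ,(zz^\top-I)\otimes xx^\top\rangle .
\]
Write $x=\xi/|\xi|$ with $\xi$ standard Gaussian on $F$. Since $\tr_FQ^\circ=0$,
\[
|\xi|^2P=\langle Q^\circ,(zz^\top-I)\otimes(\xi\xi^\top-I_F)\rangle .
\]
This polynomial in $(z,\xi)$ and its derivatives of order at most three have mean zero. Its fourth derivative is a sum of $24$ copies of $Q^\circ$ with permuted indices. Each copy has Frobenius norm at most $\sqrt{8L}$ and injective norm at most $\|Q^\circ\|\le2$. Lemma~\ref{lem:chaos} gives $\||\xi|^2P\|_L\le CL^2$.

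Finally, $|\xi|^2$ is independent of $P$ and has mean $N'$. Hence $\|P\|_L\le CL^2/N$, and \eqref{eq:holder} finishes the proof.
\end{proof}

\subsection{Summing over Transcripts}

With $\tilde g_\pi$ from Lemma~\ref{lem:smooth}, define
\begin{equation}\label{eq:lambda}
\lambda_\pi(\theta)=\E\big[f_\pi(x,y)\,\sK\tilde g_\pi(W)\big].
\end{equation}
By \eqref{eq:true} and Lemma~\ref{lem:smooth}, $\sum_\pi|\lambda_\pi(\theta)-\cT_\theta(\pi)|\le N^{-20}$. Given $x$, the pair $(y,W+\sqrt s\,G)$ is a nondegenerate Gaussian even at $\theta=1$. So $\lambda_\pi$ is continuously differentiable on $[0,1]$.

\begin{lemma}[Speed]\label{lem:speed}
For $0\le\theta<1$ we have $\sum_\pi|\lambda'_\pi(\theta)|\le Cb^2/s$. For $0\le\theta\le1-N^{-4}$ we have
\[
\sum_\pi|\lambda_\pi'(\theta)|\le\frac{Cb}{s\sqrt N}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the orthogonal complement of all the lists, and let $N'=\dim F$. Given $V$, the vector $x$ is uniform on the unit sphere of $F$. Given $(V,x)$, the pair $(y,W)$ is a centered Gaussian. Its two marginals are standard, and $\E[y_iW_{i'j}]=\theta x_j\mathbf 1\{i=i'\}$. Let $\gamma$ be its density. Define $\cD_0$ to be the identity and
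\[
\cD_1=\sum_{i,j}x_j\,\partial_{y_i}\partial_{W_{ij}},\qquad
\cD_2=\sum_{i,i',j,j'}\Big(xx^\top-\frac{\Pi_F}{N'}\Big)_{jj'}\partial_{y_i}\partial_{y_{i'}}\partial_{W_{ij}}\partial_{W_{i'j'}} .
\]
For $r=0,1,2$, let
\[
\lambda_{\pi,r}=\E_{V,x}\int f_\pi(x,y)\,\sK\tilde g_\pi(W)\,\cD_r\gamma(y,W)\,dy\,dW .
\]
Then $\lambda_{\pi,0}=\lambda_\pi(\theta)$. Differentiating a Gaussian density in its covariance gives $\partial_\theta\gamma=\cD_1\gamma$, so $\lambda_{\pi,1}=\lambda'_\pi(\theta)$.

\textbf{Reduction to independent inputs.}
Put $\alpha^2=s/2$ and $\beta^2=1-\theta^2/(1+s/2)$, so that $\beta^2\ge s/3$. Let $Z$ be an $m\times N$ matrix with independent $\cN(0,1+s/2)$ entries, and let $z,G$ be fresh standard Gaussians. Comparing covariances shows that, given $(V,x)$,
\[
(y,\ W+\sqrt s\,G)\quad\text{has the same law as}\quad\Big(\frac{\theta\,Zx}{1+s/2}+\beta z,\ \ Z+\alpha G\Big).
\]
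For fixed $(\pi,V,Z)$, let $w_{\pi,0},w_{\pi,1},w_{\pi,2}$ be the quantities of Lemma~\ref{lem:rect} for
\[
f(x,z)=f_\pi\Big(x,\frac{\theta\,Zx}{1+s/2}+\beta z\Big),\qquad g(G)=\tilde g_\pi(Z+\alpha G).
\]
Given $(V,x)$, the operators $\cD_r$ have constant coefficients and commute with convolution. We may therefore move $\sK$ onto $\gamma$, and then apply $\cD_r$ to the density of $(\beta z,\alpha G)$. This produces exactly the polynomials of Lemma~\ref{lem:rect}:
\begin{equation}\label{eq:transfer}
\lambda_{\pi,r}=(\alpha\beta)^{-r}\,\E_{V,Z}\,w_{\pi,r}.
\end{equation}
We have $\sum_\pi\lambda_{\pi,0}\le2$. By concavity and monotonicity of $\psi$,
\[
\sum_\pi\E\,\psi(w_{\pi,0})\le2^b\psi(2^{1-b})\le8b^2 .
\]
Together with \eqref{eq:transfer} and $\alpha\beta\ge s/3$, the second inequality of Lemma~\ref{lem:rect} gives the first claim. The first inequality of Lemma~\ref{lem:rect} and Cauchy--Schwarz give
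\begin{equation}\label{eq:fisher}
\Big(\sum_\pi|\lambda_{\pi,1}|\Big)^2\le\frac2{(\alpha\beta)^2}\sum_\pi\E\frac{w_{\pi,1}^2}{w_{\pi,0}}\le2\sum_\pi\lambda_{\pi,2}+\frac{Cb^2}{s^2N}.
\end{equation}

\textbf{Cancellation of the linear term.}
Let $J=\sum_\pi f_\pi(x,y)\,\sK\tilde g_\pi(W)$, so that $0\le J\le2^b$. Since $\sum_\pi f_\pi\,\sR_T\cdots\sR_1g_\pi=1$ everywhere, Lemma~\ref{lem:smooth} gives $\E|J-1|\le N^{-20}$. Since $\cD_2\gamma$ integrates to zero,
\[
\sum_\pi\lambda_{\pi,2}=\E\Big[(J-1)\frac{\cD_2\gamma}\gamma\Big].
\]
Now assume $\theta\le1-N^{-4}$. The density $\gamma$ is proportional to $e^{-|\omega|^2/2}$, where
\[
\omega=\Big(\frac{y-\theta Wx}{\sqrt{1-\theta^2}},\ W\Big)
\]
is standard Gaussian in dimension at most $N^2$. The linear map $(y,W)\mapsto\omega$ has norm at most $2N^2$. The operator $\cD_2$ has at most $N^4$ terms, each with coefficient at most $2$ in absolute value. Hence
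\[
|\cD_2\gamma/\gamma|\le CN^{12}(1+|\omega|)^4 .
\]
Split the expectation on the event $|\omega|\le2N$, which fails with probability at most $e^{-N^2/2}$. This gives
\[
\Big|\sum_\pi\lambda_{\pi,2}\Big|\le CN^{16}\cdot N^{-20}+C\,2^bN^{16}e^{-N^2/4}\le\frac1N .
\]
Substituting into \eqref{eq:fisher} proves the second claim.
\end{proof}

\section{Lower Bounds for Mahalanobis Data Structures}\label{sec:ds}

\begin{proof}[Proof of Theorem~\ref{thm:mah}]
Part 1 is Theorem~\ref{thm:upper}, together with storing the points when $\Lambda=d$.

\textbf{Communication.}
Let $\eta^2=8\eps/(\kappa-1)$, which is at most $\min\{1,16\eps/\kappa\}$. Given an instance of $\Mem(d,\eta)$, Bob sets $A=I+(\kappa-1)\Pi_{H^\perp}$. Then
\[
\|u\|_A^2=1+(\kappa-1)\dist(u,H)^2
\]
is either $1$ or at least $1+8\eps\ge(1+3\eps)^2$. Since $(1-\eps)(1+3\eps)\ge1+1.7\eps$, a $(1\pm\eps)$ estimate decides the instance. Theorem~\ref{thm:main} gives Part 2.

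\textbf{Space.}
Suppose the memory $Z$ has $B$ bits, and let $\rho$ be the random seed, which we do not charge for. Initialize with independent uniform unit vectors $X_1,\dots,X_n$. By independence, $\sum_iI(X_i;Z\mid\rho)\le B$. Fix $i$ with $I(X_i;Z\mid\rho)\le B/n$.

To solve $\Mah$ on an input $(u,A)$, the players publicly draw $\rho$ and a uniform orthogonal matrix $O$. Then $X_i=Ou$ is uniform. By Lemma~\ref{lem:sim}, Alice can let Bob sample $Z$ from its law given $(X_i,\rho)$, using $O(B/n+1)$ bits in expectation. Bob runs \textsc{Query}$(OAO^\top,0,i)$, which estimates $\|u\|_A$ with probability at least $2/3$.

Cutting the message off at $20$ times its expected length leaves success probability above $0.6$. The median of a constant number of repetitions restores $2/3$. So $\CC(\Mah(d,\kappa,\eps))=O(B/n+1)$, and Part 3 follows from Part 2.

\textbf{Cells read.}
Alice builds the memory with $x_1=u$, and Bob simulates \textsc{Query}$(A,0,1)$. Each cell read costs $\lceil\log_2B\rceil+w$ bits of communication. Part 4 follows from Part 2.
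\end{proof}

The reduction has slack $0.7\eps$. The bounds therefore still hold when the entries of the points and the metric are rounded to $O(\log(d\kappa/\eps))$ bits.

The space bound applies to the online problem of \cite{qrs23}. Initialize with the $2d\times d$ matrix $U$ whose first $d$ rows form the identity and whose other rows are zero. Then write $(A-I)^{1/2}$ into the zero rows by $d$ calls to \textsc{UpdateU}. Every intermediate metric lies between $I$ and $\kappa I$, and the state after initialization is a memory in the sense of Definition~\ref{def:ds}.

\section{Conclusion}\label{sec:concl}

When a Mahalanobis metric can change after the data are stored, each point needs a sketch of size $\min\{d,\kappa\sqrt d/\eps\}$, up to logarithmic factors. A linear sketch attains this size, and interaction saves at most logarithmic factors. Since $\dist(u,H)$ is a least-squares residual, Theorem~\ref{thm:main} also gives the cost of testing whether a linear system is consistent or $\eta$-far from consistent, when one party holds the matrix and the other the right-hand side.

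Two questions remain. Our bounds differ by a factor $\log^2d$ when $\kappa/\eps\le\sqrt d$, and both logarithms come from making the error in Lemma~\ref{lem:step} polynomially small. Also, our upper bound is for queries chosen independently of the sketch. The general transformation in \cite{csw23} handles $Q$ adaptive queries with a factor $\widetilde O(\sqrt Q)$ more space, but we have not determined the optimal dependence on $Q$.

\end{document}
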